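# Sequential Random Sampling in Linear Time and Constant Space with Nearly the Fewest Possible Coin Flips

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We present an algorithm that selects $n$ of the $N$ records of a file uniformly at random, in file order, using only fair coin flips and integer arithmetic. It runs on a word RAM with $\Theta(\log N)$-bit words, on which a word of flips can be read in one step. For any $\varepsilon$ between $1/N$ and $1/2$, the algorithm takes $O(n)$ average time, never stores more than a constant number of words, and uses at most $\log_2\binom Nn+2+\varepsilon$ flips on the average. The sample is exactly uniform, and its first $j$ records are delivered in $O(j+\log(1/\varepsilon))$ average time. Vitter's Algorithm D achieves the same total time and space, but it requires exact real arithmetic, about $n$ exponentiations, and about $n$ real uniform variates. Every exact method needs $\log_2\binom Nn$ flips on the average, and the additive constant 2 cannot be lowered in general.

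## 1. INTRODUCTION

A *sequential* sampling algorithm chooses $n$ of $N$ records, with all $\binom Nn$ samples equally likely, and reports their indices in increasing order. Such an algorithm can drive a single scan of a file, and it need not store the sample. The classical method, Algorithm S [7, 11], makes one random decision per record and takes $O(N)$ time. Vitter's Algorithm D [17, 18] generates the gaps between selected records by rejection. It takes $O(n)$ average time and constant space. Other methods with these bounds are given by Ahrens and Dieter [1] and Ting [16], and the hidden shuffle of Shekelyan and Cormode [15] adds worst-case guarantees.

All of these methods compute with real numbers. Algorithm D, for example, consumes about $n$ real uniform variates and performs about $n$ exponentiations, and it is exact only if these have unlimited precision. The sample itself contains just
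$$\mathcal H=\log\binom Nn$$
bits of information. (All logarithms are to base 2.) It is natural to ask whether the time and space bounds can be kept when the algorithm has only integers and must pay for every random bit.

A second line of work economizes on random bits. The general methods of Knuth and Yao [12] and Han and Hoshi [9] use $\mathcal H+O(1)$ fair flips, but they work with numbers of about $\mathcal H$ bits. Draper and Saad [6] recycle unused randomness in a small pool. Combined with Algorithm S, this gives $\mathcal H+O(\log N)$ flips in constant space, but in $O(N)$ time. Draper, Harris, and Saad [5] lose $O(\log n)$ flips over $n$ general variates, each of which is found by a search that repeatedly evaluates its distribution function.

Two recent methods are designed specifically for subsets, and neither is sequential. Zhang [19] recycles ranks in Floyd's algorithm, using $O(n\log n)$ time and $O(n)$ space. Bodini and Durand [2, 3] construct the $N$-bit indicator vector of the sample with $(1+O(1/\log N))\mathcal H$ flips and $O(N)$ bit operations. Their measure of time is stricter than ours, and we do not improve their bound on bit operations.

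Our machine is a word RAM with words of $\Theta(\log N)$ bits. It has unit-cost addition, subtraction, multiplication, integer division, comparison, shifts, Boolean operations, and bit length. (The last can be simulated by the others [8].) In one step it may read any number $s$ of fair flips, up to a full word, and it is then charged $s$ flips. Selecting a record means writing its index to a write-only output.

The main result of this paper is Algorithm E. **For $1\le n\le N$ and $1/N\le\varepsilon\le1/2$, it produces an exactly uniform sequential sample in $O(n)$ average time, with $O(1)$ words of storage in the worst case and at most $\mathcal H+2+\varepsilon$ flips on the average.** The constants in the $O$-terms do not depend on $n$, $N$, or $\varepsilon$. To our knowledge, $O(n)$ time and constant space had not been achieved together even with $\mathcal H+o(n)+O(\log N)$ flips. Table I summarizes the comparison.

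**TABLE I: Performance of Algorithms** (for $n\le N/2$; recycling pools hold $O(\log N)$ bits)

| Algorithm | Sequential | Average time | Space | Average randomness |
|---|---|---|---|---|
| D [17] | yes | $O(n)$, real arithmetic | $O(1)$ reals | $\approx n$ real variates |
| Hidden shuffle [15] | yes | $O(n)$, real arithmetic | $O(1)$ reals | $O(n)$ real variates |
| S with recycling [6] | yes | $O(N)$ | $O(1)$ words | $\mathcal H+O(\log N)$ flips |
| Zhang [19] | no | $O(n\log n)$ | $O(n)$ words | $\mathcal H+O(\log N)$ flips |
| Bodini–Durand [3] | no | $O(N)$ bit operations | at least $N$ bits | $(1+O(1/\log N))\mathcal H$ flips |
| **E** | yes | $O(n)$ | $O(1)$ words | $\le\mathcal H+2+\varepsilon$ flips |

Section 2 shows how to simulate a long run of biased coins with an overhead of about two flips in all. Section 3 develops three auxiliary algorithms, and Section 4 assembles them into Algorithm E. The bounds are proved in Section 5. Section 6 gives the matching lower bounds, and Section 7 lists some remaining questions.

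## 2. ALGORITHM S WITH FAIR COINS

Throughout the paper, $N\ge2$ and $n$ keep their initial values, and $L=\max\{6,\lceil\log N\rceil\}$. Thus $N\le2^L$ and $\varepsilon\ge2^{-L}$. An integer is *short* if it has $O(L)$ bits. Short integers occupy $O(1)$ words, and arithmetic on them takes constant time. We write $\mathscr E$ for expectation, $\mathcal H(\cdot)$ for entropy, and $h_2$ for the binary entropy function.

Our sampling algorithms obtain randomness through two kinds of calls:

- $\mathit{COIN}(a/b)$ returns *true* with probability $a/b$, where $0\le a\le b$ and $b\ge 1$ are short integers.
- $\mathit{BITS}(s)$ returns a uniform integer in $[0,2^s)$, where $0\le s\le L$.

The sequence of answers is called the *trace*. For example, when $m$ records remain to be chosen from $M$, one step of Algorithm S selects the next record if $\mathit{COIN}(m/M)$ is true.

We answer $\mathit{BITS}(s)$ by reading $s$ fresh flips. To answer $\mathit{COIN}$ we keep two integers $R$ and $D$, initially both 1, where $D$ is one of the powers of two in the binary expansion of $R$. The method is the online tree refinement of Knuth and Yao [12], kept to bounded precision by the division-with-remainder step used in recycling methods such as [6].

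Suppose that $R=A+A'$ with $A,A'\ge0$. Let $\alpha_j,\alpha'_j,\rho_j$ be bit $j$ of $A,A',R$, and let $\kappa_j$ be the carry into position $j$ in this addition. The carries are the bits of $A\oplus A'\oplus R$, and
$$\alpha_j+\alpha'_j+\kappa_j=\rho_j+2\kappa_{j+1}.\tag{2-1}$$
*List $j$* consists of those of the symbols *first*, *second*, *carry* for which $\alpha_j$, $\alpha'_j$, $\kappa_j$, respectively, equals 1. Its entries are numbered from 0.

**ALGORITHM F** (*Split*). This method chooses one of the two parts of $R=A+A'$.

- **F1.** [Enter.] Set $j:=\log D$ and $x:=2\kappa_{j+1}$.
- **F2.** [Look up.] If entry $x$ of list $j$ is *first*, set $(R,D):=(A,2^j)$ and return *first*. If it is *second*, set $(R,D):=(A',2^j)$ and return *second*.
- **F3.** [Descend.] Set $j:=j-1$, let $x$ be a fresh flip, and go to F2. ∎

The required entries exist by (2-1), and the algorithm stops because $\kappa_0=0$.

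**ALGORITHM K** (*Coin*). This method answers $\mathit{COIN}(a/b)$. Here $\Lambda=O(L)$ is fixed so that every denominator used is less than $2^\Lambda$.

- **K1.** [Rescale.] Multiply $R$ and $D$ by the power of two that gives $R$ exactly $\Lambda+10L+1$ bits.
- **K2.** [Remove remainder.] Set $q:=\lfloor R/b\rfloor$ and split $R$ into $bq$ and $R-bq$. If the result is *second*, go to K1.
- **K3.** [Decide.] Split $R=bq$ into $aq$ and $(b-a)q$. Return *true* if the result is *first*, and *false* otherwise. ∎

A split never increases $R$, so $R$ and $D$ are always short.

**LEMMA 1.** *Consider a procedure that makes finitely many calls on the average. Let $\tau$ be its trace when the calls are answered ideally, and let $Q$ be its number of calls to COIN. If Algorithm K is used instead, the trace has the same distribution, each call takes $O(1)$ average time given the earlier answers, and the average number of flips is at most*
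$$\mathcal H(\tau)+2+2^{-4L}\mathscr E(Q).\tag{2-2}$$

**PROOF.** Let the *history* be the sequence of results of all splits and *BITS* calls so far. It determines $R$. We claim that it also determines an integer $e$ with the following property. For each power $D$ in the binary expansion of $R$, exactly one string of flips leads to this history and this $D$, and that string has length $e-\log D$.

Initially the claim holds with $e=0$. Rescaling by $2^s$ preserves it with $e$ increased by $s$, and so does a call $\mathit{BITS}(s)$.

For a split, we show by downward induction on $j$ that each entry of list $j$ is reached by exactly one string, of length $e-j$. If $\kappa_{j+1}=1$, entries 0 and 1 are reached by appending one flip to the string that reaches the carry in list $j+1$. By (2-1), there is one further entry exactly when $\rho_j=1$, and it is reached from Step F1 with $D=2^j$. The entries *first* and *second* correspond to the powers in $A$ and $A'$, so the claim persists.

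It follows that a history has probability $R2^{-e}$, and that given the history each $D$ has probability $D/R$. Hence a split returns *first* with probability $A/R$, and Step K3 returns *true* with probability $a/b$.

Let $\phi(R)=\sum_D(D/R)\log(R/D)$. Deleting the leading bit of $R$ leaves $R'<R/2$, and $\phi(R)=h_2(R'/R)+(R'/R)\phi(R')$, where $\phi(0)=0$. By induction, $\phi(R)\le2$.

A split that changes $(R,D)$ to $(R^*,D^*)$ reads $\log(D/D^*)\le\log(R/R^*)+\log(R^*/D^*)$ flips. Given the history, this has mean at most $1+2$. Step K2 returns to K1 with probability less than $2^{-10L}$. The time bound follows.

At termination, the number of flips read is
$$e-\log D=\log\frac1{\operatorname{Prob}\{\text{history}\}}+\log\frac RD.$$
Its mean is at most the entropy of the history plus 2. By the chain rule, the splits in Step K3 and the *BITS* calls contribute $\mathcal H(\tau)$ to this entropy. Each split in Step K2 contributes at most $h_2(2^{-10L})\le2\cdot2^{-5L}$, and there are at most two per call on the average. This proves (2-2). ∎

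The trace of Algorithm S is equivalent to the sample, so Lemma 1 already gives $\mathcal H+2+O(N^{-3})$ flips in $O(N)$ time. What remains is to reduce the time to $O(n)$ while keeping the trace almost a function of the sample.

## 3. THREE AUXILIARY ALGORITHMS

We use the following standard facts. Suppose that a uniformly random $m$-subset of $M$ records is chosen. The number $k$ of chosen records among the first $B$ has the hypergeometric distribution
$$p_c=\operatorname{Prob}\{k=c\}=\binom Bc\binom{M-B}{m-c}\bigg/\binom Mm .\tag{3-1}$$
Given $k$, the parts of the subset inside and outside these $B$ records are independent and uniform. Furthermore,
$$\mathscr E(k)=\frac{mB}{M},\qquad\mathscr E\bigl(k(k-1)\bigr)\le\mathscr E(k)^2 .\tag{3-2}$$
In particular, the variance of $k$ is at most its mean.

Sampling by recursive use of (3-1) is due to earlier authors; see Sanders et al. [13] and the history in [16]. The difficulty for us is that the probabilities (3-1) are not quotients of short integers.

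### 3.1 Algorithm W (Rounded Weights)

Let $0\le d<2^L$, and let $r_0,\dots,r_{d-1}$ be positive quotients of short integers, each computable in constant time. Define weights $w_0=1$ and $w_{c+1}=w_cr_c$. We assume that the weights are *unimodal* (nondecreasing, then nonincreasing) and that their sum $Z$ is $2^{O(L)}$. We replace them by the integers
$$U_0=2^{10L},\qquad U_{c+1}=\lceil U_cr_c\rceil .$$

Dividing $U_{c+1}<U_cr_c+1$ by $w_{c+1}$ and summing gives
$$2^{10L}w_c\le U_c\le2^{10L}w_c+\sum_{1\le i\le c}w_c/w_i .$$
By unimodality, $w_i\ge\min\{1,w_c\}$ for $i\le c$. Each term of the sum is therefore at most $Z$, and
$$\sum_{0\le c\le d}U_c\le(2^{10L}+2^{2L})Z.\tag{3-3}$$
We call an integer $T$ *admissible* if $\sum_cU_c\le T\le(2^{10L}+2^{2L+2})Z$.

**ALGORITHM W.** Given an admissible $T$, this method performs one trial, which either returns a value $c$ or fails.

- **W1.** [Initialize.] Set $c:=0$, $U:=U_0$, and $T':=T$.
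- **W2.** [Search.] If $\mathit{COIN}(U/T')$ is true, go to W3. Otherwise, fail if $c=d$. If $c<d$, set $T':=T'-U$, $U:=\lceil Ur_c\rceil$, $c:=c+1$, and repeat W2.
- **W3.** [Undo the rounding.] For $i=0,\dots,c-1$, recompute $U_i$ and $U_{i+1}$ and call $\mathit{COIN}(U_ir_i/U_{i+1})$. Fail at the first false answer. If there is none, return $c$. ∎

**LEMMA 2.** *A trial makes at most $2d+1$ calls. It returns $c$ through a single trace, with $O(c+1)$ calls and with probability exactly $2^{10L}w_c/T$. The probabilities $q_f$ of the failing traces satisfy*
$$\sum_fq_f\le2^{2-8L},\qquad\sum_f\sqrt{q_f}\le2^{1-3L}.$$

**PROOF.** Step W3 is entered with value $c$ with probability $U_c/T$. It then succeeds with probability $\prod_{i<c}U_ir_i/U_{i+1}=U_0w_c/U_c$. The total failure probability is thus $1-2^{10L}Z/T\le2^{2-8L}$. There are at most $1+d(d+1)/2\le2^{2L}$ failing traces, so the last bound follows from the Cauchy–Schwarz inequality. ∎

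Exactness does not depend on the value of $T$. We may therefore obtain $T$ from an approximation to $Z$. The next lemma measures the entropy spent on failures.

**LEMMA 3.** *Suppose that independent trials are repeated until one succeeds. Suppose that a trial returns each value $c$ through a single trace, with probability $(1-\theta)p_c$, and that the failing traces have probabilities $q_f$ with sum $\theta\le1/2$. Then the result has distribution $p$, at most two trials are made on the average, and the whole trace has entropy at most $\mathcal H(p)+5\sum_f\sqrt{q_f}$.*

**PROOF.** The first two assertions are immediate. The entropy of the whole trace is that of one trial multiplied by the mean number $1/(1-\theta)$ of trials. This equals
$$\mathcal H(p)+\log\frac1{1-\theta}+\frac1{1-\theta}\sum_fq_f\log\frac1{q_f}.$$
Now use $\log(1/(1-\theta))\le2\theta\le2\sum_f\sqrt{q_f}$ and $q\log(1/q)\le1.1\sqrt q$. ∎

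### 3.2 Algorithm P (Falling Powers)

To obtain $T$ quickly, we must approximate $y^{\underline r}=y(y-1)\cdots(y-r+1)$ in fewer than $r$ steps. When $y$ is small, many factors fit in one word. When $y$ is large, a few terms of a series suffice.

The extraction of binomial coefficients from a large power $(1+X)^z$ is classical; see, for instance, Shamir [14]. Grouping the factors of a factorial is also a standard device in multiprecision arithmetic [10]. Here the point is to stay within a constant number of words.

We use floating-point numbers with $\Gamma$-bit mantissas, where $\Gamma$ is a sufficiently large constant multiple of $L$. They are represented by pairs of short integers.

**ALGORITHM P.** This method approximates $y^{\underline r}$ for $2\le r\le y\le N$. (The cases $r\le1$ are trivial.)

- **P1.** [Choose a method.] Set $t:=\lfloor r^{1/5}\rfloor$, and let $\ell$ be the bit length of $y$. If $\ell t^2>\Gamma$ and $y\ge r^4$, go to P3.
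- **P2.** [Multiply by groups.] Let $X=2^{\ell t}$ and $V(z)=\sum_{0\le i\le t}\binom ziX^i$. Compute $V(t)$ and $V(y-r)$ directly. For $z=y-r+t,\ y-r+2t,\ \dots,\ y-r+\lfloor r/t\rfloor t$, compute
$$V(z)=V(z-t)V(t)\bmod X^{t+1},\qquad z^{\underline t}=t!\,\lfloor V(z)/X^t\rfloor.\tag{3-4}$$
Return the floating-point product of these values $z^{\underline t}$ and the $r\bmod t$ remaining factors.
- **P3.** [Sum a short series.] Let $I=\min\{2t^2,r-1\}$ and $e_0=1$. For $i=1,\dots,I$, compute
$$e_i=\frac1i\sum_{0\le j<i}\binom{r-j}{i+1-j}e_j.\tag{3-5}$$
Return $y^r\sum_{0\le i\le I}(-1)^ie_iy^{-i}$, using repeated squaring and Horner's rule. ∎

**LEMMA 4.** *Fix constants $\gamma$ and $\gamma'$. If $r\le\gamma'L$, Algorithm P computes $y^{\underline r}$ with relative error at most $2^{-\gamma L}$, in $O(1+r^{4/5})$ time and $O(1)$ words.*

**PROOF.** In Step P2 we have $\ell t^2\le\Gamma$ or $\ell=O(\log r)$. In either case $\ell t^2=O(L)$, so $X^{t+1}$ is short. For $z\le y$ and $i\le t$ we have $\binom zi\le y^t<X$. Hence $V(z)=(1+X)^z\bmod X^{t+1}$, and its leading digit in base $X$ is $\binom zt$. This proves (3-4). The two initial values take $O(t)$ time by the rule $\binom z{i+1}=\binom zi(z-i)/(i+1)$. The step thus takes $O(t+r/t)$ time.

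For Step P3, write $f(x)=x(x+1)\cdots(x+r-1)=\sum_ie_ix^{r-i}$. Comparing the coefficients of $x^{r-i}$ in $xf(x+1)=(x+r)f(x)$ gives (3-5), a recurrence that goes back to Lagrange. We also have
$$y^{\underline r}=y^r\sum_{0\le i<r}(-1)^ie_iy^{-i}.$$
The number $e_i$ is the $i$th elementary symmetric function of $0,\dots,r-1$, so $e_i\le(r^2/2)^i$. Since $y\ge r^4$, it follows that
$$e_iy^{-i}\le(2\sqrt y)^{-i}\le2^{-\ell i/2}.$$
Here $\ell\ge5$. The full alternating sum therefore exceeds $1/2$, and the omitted terms total at most $2^{-\ell t^2}<2^{-\Gamma}$ in absolute value.

Each of $e_0,\dots,e_I$ has $O(t^2\log r)$ bits. Together they occupy $O(r^{4/5}\log r)=O(L)$ bits, so they can be stored as fields of one short integer. Taken in order of decreasing $j$, each binomial coefficient in (3-5) follows from the previous one by a multiplication and a division. The step thus takes $O(t^4+\log r)$ time.

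Both time bounds are $O(r^{4/5})$. In both cases the relative error is $O(r2^{-\Gamma})$, which is at most $2^{-\gamma L}$ for suitable $\Gamma$. ∎

### 3.3 Algorithm H (Halving Method)

Consider a segment of $2h$ records from which $k$ are to be chosen, where $2\le k\le2h$ and $k=O(L)$. Let $p_c$ be the probability (3-1) that $c$ of them lie in the left half. Then $p_c=p_{k-c}$.

Put $u=\lceil k/2\rceil$. The larger of the two counts is $u+i$, where $0\le i\le d=\min\{k,h\}-u$. Its probability is $\pi_i=2p_{u+i}$, except that $\pi_0=p_u$ when $k$ is even. We apply Algorithm W to the weights $w_i=\pi_i/\pi_0$. Their ratios are given by
$$\frac{p_{c+1}}{p_c}=\frac{(k-c)(h-c)}{(c+1)(h-k+c+1)}\le1,\qquad c=u+i,$$
except that $r_0$ is twice this value when $k$ is even. The weights are therefore unimodal, and $Z=1/\pi_0\le2(d+1)$. Moreover,
$$p_u=\frac{k^{\underline u}\,h^{\underline u}\,h^{\underline{k-u}}}{u^{\underline u}\,(2h)^{\underline k}}.$$
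Five uses of Algorithm P, followed by a small upward adjustment, give a number $\hat Z$ with $Z\le\hat Z\le(1+2^{-10L})Z$. By (3-3), the integer
$$T=\bigl\lceil(2^{10L}+2^{2L})\hat Z\bigr\rceil\tag{3-6}$$
is admissible.

Pending counts are kept on a stack, written in unary in one integer $\sigma$. To push $c$, set $\sigma:=(2\sigma+1)2^c$. To pop, let $c$ be the number of trailing zeros of $\sigma$, and set $\sigma:=\lfloor\sigma/2^{c+1}\rfloor$. Both operations take constant time.

**ALGORITHM H.** This method selects $k=O(L)$ records from a block of $B$ records, where $B$ is a power of two and $k\le B\le N$. The records of the block are numbered from 0.

- **H1.** [Initialize.] Set $x:=0$, $z:=B$, and $\sigma:=0$. (The current segment starts at $x$ and has length $z$.)
- **H2.** [Small count?] If $k=1$, select record $x+\mathit{BITS}(\log z)$. If $k\le1$, go to H4.
- **H3.** [Halve.] With $h=z/2$, compute (3-6), and repeat Algorithm W until it returns a value $i$. The two counts are $u+i$ and $k-u-i$. If they differ, use $\mathit{BITS}(1)$ to decide which one goes to the left half. Push the right count, set $k$ to the left count, set $z:=h$, and go to H2.
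- **H4.** [Next segment.] Set $x:=x+z$. If $x=B$, terminate. Otherwise let $z$ be the largest power of two dividing $x$, pop $k$, and go to H2. ∎

**LEMMA 5.** *Algorithm H selects a uniformly random $k$-subset of the block in increasing order. It uses $O(1)$ words, executes Step H3 at most $B-1$ times, and takes $O(1+k)$ average time.*

**PROOF.** The algorithm traverses the binary tree of segments from left to right. By Lemmas 2 and 3, Step H3 divides the count according to (3-1). Uniformity follows by induction on the length of the segment. The tree has $B-1$ internal nodes. The stack has at most $L$ entries, whose sum is at most the initial $k$, so $\sigma$ is short.

Consider one execution of Step H3 with count $K$. Computing $T$ takes $O(K^{4/5})$ time. The successful trial takes $O(1+\mathscr E(i))=O(\sqrt K)$ average time, by the variance bound following (3-2). A failing trial takes $O(K)$ average time, and the mean number of failures is $O(2^{-8L})$. The step thus takes $O(K^{4/5})$ average time.

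A fixed segment at depth $j$ contains a hypergeometric number $K$ of selected records, with mean $\xi=k/2^j$. It is halved exactly when $K\ge2$. Its average cost is $O(\xi^{4/5})$ by concavity. Since $K^{4/5}\le K(K-1)$ for $K\ge2$, the cost is also $O(\xi^2)$ by (3-2). There are $2^j=k/\xi$ segments at this depth, so for $k\ge1$ the total is of order
$$k\sum_{j\ge0}\min\bigl\{(k/2^j)^{-1/5},\ k/2^j\bigr\}=O(k),$$
the sum being bounded by two geometric series. Steps H2 and H4 add constant time per halving, and constant time for the block. ∎

## 4. ALGORITHM E (BLOCK METHOD)

Algorithm H requires $k=O(L)$. We therefore cut the file into blocks, each expected to contain at most $\mu$ selected records. The parameter $\mu$ starts at
$$\mu_0=\lceil\log(1/\varepsilon)\rceil+10$$
and grows as records are selected. Small blocks at the beginning keep the initial delay short. Larger blocks later keep the accumulated loss of entropy small. We always have $\mu\le 2L+10$.

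**ALGORITHM E.** This method sequentially selects $n$ of $N$ records. The variable $M$ is the number of unprocessed records, and $m$ is the number still to be selected. All calls to *COIN* are answered by Algorithm K, with one pair $(R,D)$ for the entire run.

- **E1.** [Initialize.] Set $M:=N$ and $m:=n$.
- **E2.** [Dense?] If $m=0$, terminate. If $4m\ge M$, perform one step of Algorithm S, update $M$ and $m$, and repeat E2.
- **E3.** [Choose a block.] Set $\mu:=\mu_0+\min\{n-m,L\}$. Let $B$ be the largest power of two not exceeding $\min\{M/2,\ \mu M/m\}$.
- **E4.** [Count.] Generate $k$ with distribution (3-1), using Algorithm G below.
- **E5.** [Select.] Select $k$ of the next $B$ records. Use Algorithm H if $k\le16\mu+L$, and Algorithm S otherwise.
- **E6.** [Advance.] Set $M:=M-B$ and $m:=m-k$, and go to E2. ∎

### Generating the Count

In Step E4 we have $M-B-m>M/4$ and $mB/M\le\mu$. The support of (3-1) is therefore $0\le c\le c^*=\min\{m,B\}$. On this range put $v_c=p_c/p_0$ and
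$$g_c=\frac{p_{c+1}}{p_c}=\frac{(m-c)(B-c)}{(c+1)(M-B-m+c+1)}\le\frac{4\mu}{c+1}.\tag{4-1}$$
The ratios $g_c$ are nonincreasing, $g_{c^*}=0$, and $g_c\le1/4$ for $c\ge16\mu-1$.

Let $d=\min\{17\mu,c^*\}$. We apply Algorithm W to the weights $w_c=v_c$ for $0\le c\le d$, with one change: if $d<c^*$, we take $w_d=2v_d$. This doubled weight stands for the whole tail. The last ratio is then at most $1/2$, so the weights remain unimodal. By (4-1), $Z\le2e^{4\mu}=2^{O(L)}$.

**ALGORITHM G.** This method generates the count in Step E4.

- **G1.** [Normalize.] Compute $T:=U_0+\cdots+U_d$, which is admissible by (3-3).
- **G2.** [Start a trial.] Run Algorithm W. If it fails, repeat G2. Otherwise let $c$ be its result, and return $c$ if $c<d$ or $d=c^*$.
- **G3.** [Stop in the tail?] If $\mathit{COIN}(1/2)$ is true, return $c$.
- **G4.** [Continue?] If $\mathit{COIN}(2g_c)$ is true, set $c:=c+1$ and go to G3. Otherwise the trial fails; go to G2. ∎

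**LEMMA 6.** *Algorithm G returns a value with distribution $p$ of (3-1), in $O(\min\{m,\mu\})$ average time and $O(1)$ words. Its trace has entropy at most*
$$\mathcal H(p)+10\cdot2^{-3L}+20\cdot2^{-\mu}.$$

**PROOF.** By Lemma 2, a value $c$ returned in Step G2 has probability $2^{10L}v_c/T$ in each trial. If $d<c^*$, a value $c\ge d$ has probability
$$\frac{2^{10L}\cdot2v_d}{T}\left(\prod_{d\le i<c}\frac12\cdot2g_i\right)\frac12=\frac{2^{10L}v_c}{T}.$$
Each value is returned through a single trace.

When the tail is present we have $d=17\mu$, so $v_d\le4^{-\mu}v_{16\mu}$. Also $T\ge U_{16\mu}\ge2^{10L}v_{16\mu}$. The trace that fails in Step G4 at $c=d+i$ therefore has probability at most
$$2\cdot4^{-\mu}\cdot2^{-(i+1)}=4^{-\mu}2^{-i}.$$
These probabilities sum to at most $2\cdot4^{-\mu}$, and their square roots sum to at most $4\cdot2^{-\mu}$. Together with Lemma 2, this shows that the total failure probability is below $1/2$. Lemma 3 now gives the distribution and the entropy bound.

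Step G1 and each run of Algorithm W take $O(d+1)$ average time, and $d\le17\min\{m,\mu\}$. A trial executes Step G3 at most twice on the average. ∎

**THEOREM 1.** *Algorithm E selects each $n$-subset with probability exactly $1/\binom Nn$ and reports it in increasing order. It uses $O(1)$ words in every execution.*

**PROOF.** Use induction on $M$. A step of Algorithm S, or Steps E4 and E5 together, gives the next record or block the distribution it has in a uniform $m$-subset of the remaining $M$ records. This follows from (3-1) and Lemmas 1, 5, and 6. By induction, the rest of the sample then has the correct conditional distribution.

The subroutines are nested to constant depth, and each holds a constant number of short integers. The bound $k=O(L)$ required by Algorithm H is enforced in Step E5. No count of failed trials is stored. ∎

## 5. ANALYSIS OF ALGORITHM E

A *round* is either one step of Algorithm S in Step E2 or one pass through Steps E3–E6. Let $\nu=1$ for a round of the first kind and $\nu=\min\{m,\mu\}$ for a round of the second kind. Let $k$ be the number of records the round selects.

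**LEMMA 7.** *Given the preceding trace, a round takes $O(\nu)$ average time, and*
$$\mathscr E(\min\{k,\nu\})\ge\nu/8.$$
*In particular, the round selects at least one record with probability at least $1/8$.*

**PROOF.** A round of the first kind takes constant average time and selects a record with probability at least $1/4$.

For a round of the second kind, put $\lambda=\mathscr E(k)=mB/M$. The choice of $B$ gives $\nu/4\le\lambda\le\nu$. For every $k\ge0$ we have $\min\{k,\nu\}\ge k-k^2/(4\nu)$. By (3-2),
$$\mathscr E(\min\{k,\nu\})\ge\lambda-\frac{\lambda(\lambda+1)}{4\nu}\ge\frac\lambda2\ge\frac\nu8 .$$

Step E4 takes $O(\nu)$ average time by Lemma 6. Algorithm H contributes $O(1+\lambda)$ by Lemma 5. By (4-1), we have $p_{16\mu+i}\le4^{-i}$ for $i\ge0$. Step E5 therefore uses Algorithm S with probability at most $4^{-L}$, and then takes $O(B)=O(2^L)$ average time. This case contributes $O(1)$. ∎

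### 5.1 Average Number of Coin Flips

**THEOREM 2.** *For $1\le n\le N$ and $1/N\le\varepsilon\le1/2$, the average number of fair flips used by Algorithm E is at most*
$$\log\binom Nn+2+\varepsilon.\tag{5-1}$$

**PROOF.** Call the following values the *decisions* of the algorithm:

- the outcome of each step of Algorithm S;
- each count generated in Step E4;
- each value $i$ and each orientation bit in Step H3;
- each position generated in Step H2.

The decisions determine the sample. Conversely, the sample determines the decisions one after another, because the boundaries of the next block or segment depend only on earlier decisions. By Theorem 1, the sequence of decisions has entropy exactly $\mathcal H$.

The trace differs from the sequence of decisions only within the *draws*, by which we mean the executions of Algorithm G and of the repeated trials in Step H3. Given the preceding trace, the distribution of each decision depends only on the preceding decisions. By the chain rule, $\mathcal H(\tau)-\mathcal H$ is the expected sum, over the draws, of the entropy of the draw's trace minus the entropy of its result. By Lemmas 2, 3, and 6, this excess is at most $10\cdot2^{-3L}$ for each draw, plus $20\cdot2^{-\mu}$ for each execution of Algorithm G.

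A block of $B$ records involves at most $1+(B-1)$ draws, so there are at most $N$ draws in all. The terms of the first type total at most $10\cdot2^{-2L}$.

By Lemma 7, for each $s$ the mean number of rounds that begin with exactly $s$ records selected is at most 8. The terms of the second type therefore total, on the average, at most
$$160\sum_{0\le s<n}2^{-\mu_0-\min\{s,L\}}\le160\cdot2^{-\mu_0}\,(2+n2^{-L})\le480\cdot2^{-\mu_0}.$$

Finally we bound the number $Q$ of calls to *COIN*. A trial of Algorithm G makes at most $2c^*+3\le3N$ calls, and a trial in Step H3 makes at most $2d+1\le3N$. A draw has at most two trials on the average. There are at most $N$ steps of Algorithm S. Hence $\mathscr E(Q)\le6N^2+N\le7\cdot2^{2L}$.

By (2-2), the average number of flips is at most
$$\mathcal H+2+17\cdot2^{-2L}+480\cdot2^{-\mu_0}\le\mathcal H+2+\left(\frac{17}{64}+\frac{480}{1024}\right)\varepsilon .$$
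Here we used $2^{-L}\le\min\{\varepsilon,1/64\}$. The coefficient of $\varepsilon$ is less than 1. ∎

### 5.2 Average Execution Time

**THEOREM 3.** *For $1\le j\le n\le N$ and $1/N\le\varepsilon\le1/2$, Algorithm E selects its first $j$ records in average time*
$$O\bigl(\min\{n,\ j+\log(1/\varepsilon)\}\bigr).\tag{5-2}$$
*Its total average running time is $O(n)$.*

**PROOF.** Let $J_t$ be 1 if round $t$ takes place and begins with fewer than $j$ records selected, and 0 otherwise. This indicator is determined by the trace before round $t$. The first $j$ records are selected in rounds with $J_t=1$. By Lemma 7, the average time spent in these rounds is at most a constant times
$$\sum_t\mathscr E(J_t\nu_t)\le8\,\mathscr E\Bigl(\sum_tJ_t\min\{k_t,\nu_t\}\Bigr).$$
The inner sum is at most $n$. The rounds before the last one counted contribute at most $j-1$ to it. The last one contributes at most its value of $\nu$, which is at most $\mu_0+j-1$. This proves (5-2). For $j=n$, every round is counted. ∎

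With $\varepsilon=1/2$, the first $j$ records take $O(j)$ average time for every $j$, and fewer than $\mathcal H+3$ flips are used on the average. With $\varepsilon=1/N$, the number of flips is at most $\mathcal H+2+1/N$, and the total time is still $O(n)$.

## 6. LOWER BOUNDS

Time $\Omega(n)$ is needed to report the sample, and every exact method uses at least $\mathcal H$ flips on the average [12]. For completeness we show that the constant 2 and the space bound are also best possible. Part (a) is an instance of the argument of Knuth and Yao.

**THEOREM 4.**

*(a) For every fixed $n\ge1$ and $\delta>0$, there are infinitely many $N$ for which every exact sampler uses at least $\mathcal H+2-\delta$ flips on the average.*

*(b) For $2\le n\le N$, every exact sequential sampler has at least $N-n+1$ distinct memory configurations. Thus $\Omega(\log N)$ bits are needed when $2\le n\le N/2$.*

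**PROOF.** (a) For fixed $n$, the ratio $\binom{N+1}n/\binom Nn$ tends to 1. So for any $\theta>0$, infinitely many $N$ satisfy $2^a<\binom Nn\le(1+\theta)2^a$ for some integer $a$.

Let $\Phi$ be the number of flips. The probability of producing a given sample within $a+i$ flips is a multiple of $2^{-a-i}$ and is less than $2^{-a}$. It is therefore at most $(1-2^{-i})2^{-a}$. Hence $\Phi>a$ almost surely, and $\operatorname{Prob}\{\Phi>a+i\}\ge2^{-i}-\theta$. For any $J\ge1$,
$$\mathscr E(\Phi)\ge a+1+\sum_{1\le i\le J}(2^{-i}-\theta)\ge\mathcal H+2-2^{-J}-(J+2)\theta .$$
Choose $J$ large and then $\theta$ small.

(b) For each $x$ with $1\le x\le N-n+1$, some sample begins with $x,x+1$. Choose a configuration that can occur just after $x$ is reported first, and from which $x+1$ can be reported next. If the configurations for $x<x'$ coincided, then $x+1\le x'$ could be reported after $x'$. This is impossible for a sequential sampler. ∎

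## 7. CONCLUSIONS AND FUTURE WORK

On a word RAM, sequential random sampling needs neither real arithmetic nor a compromise among time, space, and randomness. Algorithm E matches the $O(n)$ average time and constant space of Algorithm D. It replaces the real variates and exponentiations by integer operations and at most $\log\binom Nn+2+\varepsilon$ fair flips on the average.

These results are theoretical. We have not timed an implementation, and our constants were chosen to simplify the proofs. Where a small numerical bias is acceptable and random bits are cheap, we expect Algorithm D to remain faster.

Two questions are left open. First, the delay bound in Theorem 3 is cumulative: at the start of a block, Algorithm E may spend time proportional to $\log N$ before reporting the next record. Can the conditional average delay be made constant for every record, with the same space and the same number of flips? Second, is the initial delay $O(\log(1/\varepsilon))$ necessary for a sampler that comes within $2+\varepsilon$ flips of the entropy?
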